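# Error Floor Exponents for Isolated Trapping Sets under Saturating Sum-Product Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how fast the error floor caused by a trapping set falls as the saturation level $K$ of the sum-product decoder is raised. We consider regular low-density parity-check (LDPC) codes of variable degree at least three, used on the additive white Gaussian noise (AWGN) channel above the decoding threshold. The code has length $e^{o(K^2)}$, contains one elementary $(a,b)$ trapping set with $b\ge1$, and otherwise has no cycles shorter than a multiple of $\log K$. Our upper bounds assume that decoding is not terminated early.

We prove that, as $K\to\infty$, the frame error rate is either $e^{-\Theta(K)}$ or $e^{-\Theta(K^2)}$, and that a finite integer recursion decides which. In the first case the floor is at least $e^{-(b+o(1))K}$, whatever the stopping rule and the signal-to-noise ratio. The worst coefficient of $K$ among sets of at most $a$ nodes is $e^{-\Theta(a^2)}$. The linear state-space model predicts an exponent of the wrong order whenever the set's spectral radius exceeds one. Finally, a decoder that starts with a lower limit and raises it once to $K$ attains $e^{-\Theta(K^2)}$ on every such set, and no schedule of limits bounded by $K$ attains a better order.

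## I. Introduction

The LDPC codes of Gallager [1] are decoded by iterative message passing. At high signal-to-noise ratio (SNR), their frame error rate (FER) often levels off into an *error floor*. Richardson [2] attributed the floor to small subgraphs called *trapping sets*, and Dolecek *et al.* [3] singled out the combinatorial class of *absorbing sets*. Such a set has parameters $(a,b)$ if it has $a$ variable nodes and $b$ checks of odd degree.

Sun [4] described the sum-product algorithm (SPA) on an elementary trapping set by a linear system driven by density evolution (DE). Schlegel and Zhang [5] added check node gains. Butler and Siegel [6] extended the model to general elementary sets in variable-regular codes. They showed by simulation, as did Zhang and Schlegel [7], that the floor drops by orders of magnitude when the limit $K$ on the log-likelihood ratio (LLR) messages is raised. Their work invites two questions. How much can be gained by raising $K$, and does the model keep predicting the gain?

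Several rigorous results bear on these questions. Zhang and Siegel [8] showed that non-saturating decoders eventually correct trapping sets in idealized, correctly received surroundings. Kudekar, Richardson, and Iyengar [9] analyzed the thresholds and stability of DE with saturation. Hatami *et al.* [10] gave computable bounds on the floors of quantized decoders.

The closest work is that of Tomasoni, Bellini, and Ferrari [11]. For min-sum decoding with variable degree three, they determine when an absorbing set can remain in error after the rest of the graph has saturated. They expressly leave aside the probability that the decoder reaches such a state. To our knowledge, the dependence of that probability on $K$ has not been determined.

We determine its order for an elementary set in a regular code with no other short cycles. We call the set *locking* if the recursion of [11], with zero channel input, has an incorrect fixed point. At any fixed SNR above threshold, and for block length $e^{o(K^2)}$, we prove the following as $K\to\infty$.

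1. The FER is $e^{-\Theta(K)}$ for locking sets and $e^{-\Theta(K^2)}$ for all others.
2. For locking sets, $-K^{-1}\ln(\mathrm{FER})$ lies between $e^{-Ca^2}$ and $b+o(1)$. For a family of $(a,2)$ absorbing sets it is at most $e^{-ca^2}$.
3. Raising the limit once during decoding gives FER $e^{-\Theta(K^2)}$ for every set.

If the channel LLRs are also limited, the last decoder removes the floor at a *fixed* large $K$ as the length and girth grow. A constant limit leaves a floor on every locking set. Modifying messages after an initial phase is a known heuristic, for example in the post-processing of [12]; our contribution is the guarantee.

The lower bounds hold for every stopping rule. The upper bounds require a number of iterations proportional to the girth outside the set. The results are asymptotic, and the short codes simulated in [6] do not meet our assumptions.

Section II fixes notation. Section III studies the dynamics on the set, and Section IV studies the messages that enter it. Sections V and VI prove the lower and upper bounds. Section VII compares them with the linear model. Two graph-theoretic matters are deferred to the appendices.

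## II. Preliminaries

### A. The AWGN Channel and SPA Decoding

**Assumption 1.** The Tanner graph is $(d_v,d_c)$-regular with $d_c>d_v\ge3$ and has $n$ variable nodes. The all-zero codeword is sent, so the channel LLRs $\lambda_v$ are independent Gaussians of mean $m$ and variance $2m$. The SNR is fixed and above the DE threshold of the non-saturating SPA.

Put $q=d_v-1$ and $k=d_c-1$. Let $\operatorname{sat}_K$ denote clipping to $[-K,K]$, and let $\phi(x_1,\dots,x_k)=2\tanh^{-1}\prod_i\tanh(x_i/2)$. As in [6], saturation is applied at the check node outputs. Starting from $y_0=0$, the decoder computes
$$x_l(v\to c)=\lambda_v+\sum_{c'\ne c}y_l(c'\to v),\qquad y_{l+1}(c\to v)=\operatorname{sat}_K\,\phi\big((x_l(u\to c))_{u\ne v}\big).$$
The decision on $v$ is the sign of the soft output $\lambda_v+\sum_c y_l(c\to v)$.

The sign of $\phi$ is the product of the signs of its arguments. Moreover,
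$$|\phi(x)|=\phi(|x|)\le\min_i|x_i|,\tag{1}$$
$$e^{-\phi(x)}\le\sum_i e^{-x_i},\quad\text{so that}\quad \phi(x)\ge\min_i x_i-\ln k,\tag{2}$$
$$\sum_i|\partial\phi/\partial x_i|\le1.\tag{3}$$
These follow by induction from the case of two arguments. There $e^{-\phi}=(e^{-x_1}+e^{-x_2})/(1+e^{-x_1-x_2})$, and the sum in (3) equals $(t_1+t_2)/(1+t_1t_2)$ with $t_i=\tanh(|x_i|/2)$.

### B. Trapping Sets and Their Surroundings

**Assumption 2.** The set $\mathcal S$ has $a\ge2$ variable nodes. Its induced subgraph $B_{\mathcal S}$ is connected, has $b\ge1$ checks of degree one, and has all other checks of degree two. Each variable node meets at least two checks of degree two.

These are the conditions of [6], with codewords excluded. We call any such set a trapping set (TS).

**Assumption 3.** For some integer $R\ge20\log_2K$, the multigraph obtained from the Tanner graph by contracting $B_{\mathcal S}$ to one vertex has no cycle of length at most $8R$.

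Appendix B constructs such codes with $n=e^{O(R)}$ for every TS.

An *arc* is a check-to-variable edge $c\to v$. Its *predecessors* are the arcs $c'\to u$ with $u$ adjacent to $c$, $u\ne v$, and $c'\ne c$. Its *height* is the least $j$ such that its computation tree for $j$ iterations contains a node of $\mathcal S$. An arc is *clean* if its height exceeds $R$.

An arc into $\mathcal S$ is *internal* if its check has degree two in $B_{\mathcal S}$, and is an *input* otherwise. An *outside neighbor* is a variable node $u\notin\mathcal S$ adjacent to a check $c$ of $B_{\mathcal S}$. The $q$ arcs $c'\to u$ with $c'\neq c$ are *feeders* of $c$. Each check of $B_{\mathcal S}$ has at least two outside neighbors.

The following facts hold because a violation would give a cycle of length at most $4R+8$ in the contracted graph.

- **(G1)** If an arc has height above $j$ and $j\le R$, its depth-$j$ tree has no repeated node.
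- **(G2)** Inputs and feeders are clean. The depth-$R$ trees of the feeders are disjoint from one another, from $\mathcal S$, and from the outside neighbors.
- **(G3)** An arc of height at least four has at most one third-order predecessor that is not clean.
- **(G4)** If a non-internal arc has height at most three, each predecessor is internal, is clean, or has smaller height.

### C. Error Rates and Conventions

Let $P_{\rm f}^-$ be the probability that the decided word is wrong at *every* iteration. Let $P_{\rm f}^+$ be the probability that it is wrong at *some* iteration $l\ge R$. Every stopping rule has FER at least $P_{\rm f}^-$. Every rule that performs at least $R$ iterations has FER at most $P_{\rm f}^+$.

Define
$$\tau=2d_va^2\lceil\log_2(30q)\rceil,\qquad \eta=q^{-\tau}/10,\qquad L=\lfloor R/2\rfloor .$$
We allow an optional *channel limiter*, which replaces $\lambda_v$ by $\operatorname{sat}_{\eta K}(\lambda_v)$. Such limiters appear in [9], [11]. Unless noted, each statement holds both with and without it. Put
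$$\omega=\Pr\{|\lambda_v|>\eta K\},\qquad \varepsilon=n\big(\omega+\exp(-2^{R/8})\big).$$
Thus $\omega=0$ with the limiter, and $\omega=e^{-\Theta(K^2)}$ without it.

The letters $c,C$, when used as constants, are positive and depend only on $d_v,d_c,m$ and any tolerance $\gamma$ or $\delta$ in use. Constants in asymptotic notation may also depend on $\mathcal S$. Throughout, $K$ exceeds a bound that depends on these same quantities, but not on $R$ or on the code.

## III. State-Space Model with Saturation

### A. Locking Sets

The *tail* of an internal arc $c\to v$ is the other neighbor of $c$ in $\mathcal S$. Index vectors by internal arcs, and let $\mathbf A_{ef}=1$ if $f$ is a predecessor of $e$ and $\mathbf A_{ef}=0$ otherwise. This is the state matrix of [6]. Denote its spectral radius by $r$, and put $\mathbf P=\mathbf A/q$. The vector $\mathbf b=q\mathbf 1-\mathbf A\mathbf 1$ counts the inputs at each tail.

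**Lemma 1.** For $t=2d_va^2$ we have $\|\mathbf P^t\|_\infty\le1/2$. Hence $\|\mathbf P^\tau\|_\infty\le1/(30q)$ and $r<q$.

*Proof:* See Appendix A. ∎

Following [11], define
$$F(\boldsymbol\xi)=\operatorname{sat}_1(\mathbf A\boldsymbol\xi+\mathbf b).$$
This map is monotone and preserves integrality. Therefore $F^j(-\mathbf 1)$ increases to a fixed point $\boldsymbol\xi^*$ with entries in $\{-1,0,1\}$, which it reaches within $2ad_v\le\tau$ steps.

**Definition 1.** The TS is *locking* if $\boldsymbol\xi^*\ne\mathbf 1$.

**Lemma 2.** If the TS is locking, then $\boldsymbol\xi^*$ has an entry $-1$, and $r\ge d_v/2$.

*Proof:* Let $\mathbf z=\mathbf 1-\boldsymbol\xi^*$. If $z_e>0$, the fixed point equation gives $(\mathbf A\mathbf z)_e\ge q-1+z_e$. Since $z_e\le2$, it follows that $\mathbf A\mathbf z\ge(d_v/2)\mathbf z$, so $r\ge d_v/2$. If every $z_e$ were at most $1$, we would have $\mathbf A\mathbf z\ge q\mathbf z$, contrary to $r<q$. ∎

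In the examples we draw a TS as a multigraph whose edges are its degree-two checks.

**Example 1.** If $d_v\ge4$ and each node has at most one input, then $F(-\mathbf 1)=-\mathbf 1$. Thus the $(5,5)$ and $(8,8)$ sets studied in [6] are locking.

**Example 2 (chains).** Take $N$ copies of the complete graph on $d_v+1$ vertices. Remove an edge $s_it_i$ from the $i$th copy, and join $t_i$ to $s_{i+1}$ for $i<N$. The result is an $(a,2)$ absorbing set with $a=(d_v+1)N$.

For $N\ge2$, let $\xi_e=0$ if the tail of $e$ is $s_1$ or $t_N$, and let $\xi_e=-1$ otherwise. On arcs of the first kind, $\mathbf A\boldsymbol\xi+\mathbf b=3-d_v\le0$. On the others it is at most $-(q-1)\le-1$. Hence $F(\boldsymbol\xi)\le\boldsymbol\xi$, and the chain is locking.

**Example 3 (ladders).** For $d_v=3$, the $2\times N$ grid is a $(2N,4)$ absorbing set. At any fixed point of $F$, the two arcs of the first rung are nonnegative, so the first two rightward arcs equal $1$. These act as inputs to the second rung, and by induction all rightward arcs equal $1$. The same holds for the leftward arcs, and then for the rungs. Ladders are therefore not locking.

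### B. The Growth Phase

The next lemma is a one-sided form of the linear model that holds for the exact decoder.

**Lemma 3.** Let $s>0$ and $sq^{t-1}\le K$. Let $\zeta\ge\ln k+|\lambda_u|$ for every $u$ in $\mathcal S$ and every outside neighbor. Suppose that, for some $M,w_j\ge0$:

- internal arcs satisfy $y_l\ge(1-M)s$;
- feeders of degree-two checks satisfy $y_{l+j}\ge sq^j$ for $0\le j<t$;
- inputs satisfy $y_{l+j}\ge(1-w_j)sq^j$ for $0\le j<t$.

Define $\mathbf z_0=M\mathbf 1$ and $\mathbf z_{j+1}=\mathbf P\mathbf z_j+w_j(\mathbf 1-\mathbf P\mathbf 1)$. Then every internal arc $e$ satisfies
$$y_{l+j}(e)\ge\min\{K,\;sq^j(1-z_j(e))-\zeta q^j\},\qquad 0\le j\le t.$$
The same holds with all internal and input messages negated in the hypotheses and the conclusion.

*Proof:* We prove the bound by induction, with $\zeta q^j$ replaced by the smaller quantity $\zeta_j=\zeta(q^j-1)/(q-1)$. For $j<t$ the second term of the minimum is at most $K$. Summing the $q$ bounds at the tail of $e$ shows that its message to the check of $e$ is at least
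$$sq^{j+1}-sq^j(\mathbf A\mathbf z_j+w_j\mathbf b)_e-q\zeta_j-\zeta+\ln k .$$
The messages from the outside neighbors satisfy this bound as well. Applying (2) completes the induction, since $\zeta_{j+1}=q\zeta_j+\zeta$.

For the last statement, note that the recursion for internal arcs is preserved when we negate the internal messages, the inputs, and the channel LLRs on $\mathcal S$. ∎

### C. The Saturated Phase

**Lemma 4.** Suppose the channel LLRs involved have magnitude at most $K/4$. If all predecessors of $e$ equal $K$ at iteration $l$, then $y_{l+1}(e)=K$. If all but at most one of its third-order predecessors equal $K$ at iteration $l$, then $y_{l+3}(e)=K$.

*Proof:* Put $\zeta=K/4+\ln k\le K/3$. The first claim follows from (2), because $2K-\zeta\ge K$. For the second, follow the exceptional branch toward $e$. Its successive messages are at least $-K$, $-\zeta$, $K-2\zeta$, and $\min\{K,2K-3\zeta\}=K$. ∎

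**Lemma 5.** Suppose all $|\lambda_v|\le K/4$, and all clean arcs equal $K$ at iterations $l$, $l+1$, and $l+2$. Then they equal $K$ at all later iterations. If, in addition, all internal arcs equal $K$ at some iteration $l'\ge l$, then all decisions are correct from iteration $l'+3$ on.

*Proof:* By (G3), Lemma 4, and induction, all arcs of height at least four equal $K$ from iteration $l+3$ on. These include the clean arcs. Internal arcs have only internal and clean predecessors, so they remain at $K$ after iteration $l'$. By (G4), the other arcs of heights one, two, and three then reach $K$ in turn. ∎

## IV. Analysis Using DE with Saturation

Let $Y_l$ be the message at the root arc of an infinite computation tree. Let $Y_l^\infty$ be the message computed from the same channel outputs with no limits at all. By (G1), these describe every clean arc through iteration $R$. This section uses only that $\eta$ is a constant in $(0,1/4]$.

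Given $\mu>0$, write $\mu_l=\mu q^l$. We call $Y_l$ *$\gamma$-typical* if
$$|Y_l^\infty-\mu_l|\le\gamma\mu_l\quad\text{and}\quad Y_l=\operatorname{sat}_K(Y_l^\infty).$$

**Lemma 6.** There is a $\mu>0$, depending only on $d_v,d_c,m$, with the following property. If $0<\gamma<1$ and $\mu_l\le3K/2$, then $Y_l$ is $\gamma$-typical except with probability at most $Ce^{-cq^l}$.

*Proof:* Let $N_l$ bound the squared Euclidean norm of the gradient of $Y_l^\infty$ with respect to the channel LLRs. Distinct branches involve distinct LLRs, so (3) permits $N_{l+1}=1+qN_l$ with $N_0=0$. Thus $N_l\le q^l$. Writing $\bar y_l=\mathbb EY_l^\infty$, Gaussian concentration for Lipschitz functions [13, Thm. 5.6] gives
$$\Pr\{|Y_l^\infty-\bar y_l|>x\}\le2\exp\big(-x^2/(4mq^l)\big).\tag{4}$$

The mean of a true LLR is nonnegative. The arguments of $\phi$ in the next iteration thus have mean $m+q\bar y_l\ge0$ and standard deviation $O(q^{l/2})$. By (1) and (2), $\bar y_{l+1}=q\bar y_l+O(q^{l/2})$. Hence $\bar y_l=\mu q^l+O(q^{l/2})$ for some $\mu\ge0$.

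To see that $\mu>0$, we use the Bhattacharyya argument of [14]. Above threshold, $B_l=\mathbb Ee^{-Y_l^\infty/2}$ tends to zero [15]. By (2), $B_{l+1}\le kB_l^q$, and so $kB_{l+1}\le(kB_l)^q$. Jensen's inequality then gives $\bar y_l\ge-2\ln B_l\ge cq^l$ for large $l$.

The first condition of typicality now follows from (4). The second can fail only if an earlier unlimited message in the tree exceeds $K$ in magnitude, or if the limiter acts. There are polynomially many messages and channel LLRs, as a function of $K$. The earlier messages have means at most $4K/5$, so (4) and a union bound give probability at most $e^{-cK}$. ∎

For $0<\delta\le1/2$, let $l_1$ be the integer with
$$(1+\delta)K/q<\mu_{l_1}\le(1+\delta)K.\tag{5}$$
The next lemma is a quantitative form of the stability of saturated DE studied in [9].

**Lemma 7.** For $l>l_1$, the probability $p_l=\Pr\{Y_l\ne K\}$ satisfies
$$p_l\le\exp\big(-cK2^{(l-l_1)/3}\big)+C\omega .$$

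*Proof:* A $(\delta/4)$-typical message at iteration $l_1$ is at least $(1+\delta/2)K/q$. If all predecessors of the root are typical in this sense, and the adjacent channel LLRs exceed $-K^{2/3}$, then $Y_{l_1+1}=K$. Lemmas 6 and 4 thus give $p_{l_1+i}\le e^{-cK}$ for $i=1,2,3$.

Lemma 4 and independence also give $p_{l+3}\le Cp_l^2+C\omega$. Since $8C^2\omega\le1$, induction on $j$ yields
$$p_{l_1+i+3j}\le(2C)^{-1}(2Ce^{-cK})^{2^j}+2C\omega.\qquad∎$$

We record two consequences. Since $R\le n$,
$$\Pr\{Y_l\ne K\text{ for some }l_1<l\le R\}\le e^{-cK}+O(\varepsilon).\tag{6}$$
Next, let $\mathcal G$ be the event that all $|\lambda_v|\le\eta K$ and all clean arcs equal $K$ at iterations $L$, $L+1$, and $L+2$. As $l_1\le\log_2K+O(1)$, we have $(L-l_1)/3\ge R/8$. A union bound gives
$$\Pr\{\mathcal G\text{ fails}\}=O(\varepsilon).\tag{7}$$

Finally, we extend the usual symmetry of LLR densities [15] to the whole history of a saturated message.

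**Lemma 8.** Let $W=(Y_1,\dots,Y_l,Y_l^\infty)$. For every Borel set $E$,
$$\Pr\{-W\in E\}=\mathbb E\big[e^{-Y_l^\infty}\,1_{\{W\in E\}}\big].$$

*Proof:* For $i=0,1$, consider the binary words on the depth-$l$ tree that have parity $i$ at the root check and satisfy all other checks. Let $\mathbb P_i$ be the law of the channel outputs when a uniformly chosen such word is sent.

Sending a word changes the signs of the LLRs on its support. Since clipping is odd, this multiplies $W$ by $(-1)^i$. Hence $W$ has its usual law under $\mathbb P_0$, and the law of its negative under $\mathbb P_1$. The unlimited SPA is exact on trees, so $d\mathbb P_1/d\mathbb P_0=e^{-Y_l^\infty}$. ∎

## V. Lower Bounds on the Error Floor

Our error event is driven mainly by noise outside the set. We reverse the inputs until shortly before saturation. By Lemma 8, the cost is governed by the last reversed value alone. If a locking subset lies far from the inputs, the reversal may end $t$ iterations earlier, which divides the cost by $q^t$.

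**Lemma 9.** Let $\mathcal S'\subseteq\mathcal S$ be a locking TS, let $0<\delta\le1/2$, and fix $t\ge0$. Suppose that $1-(\mathbf P^t\mathbf 1)_e\le\delta/(32q)$ for every internal arc $e$ of $\mathcal S'$. Then, for large $K$,
$$P_{\rm f}^-\ge\exp\big(-(1+2\delta)\,b\,q^{-t}K\big)-O(\varepsilon).$$
Here $\mathbf P$ and $b$ refer to $\mathcal S$.

*Proof:* Take $l_1$ from (5), put $l_2=l_1-t$, and choose $l_0$ with $K^{1/4}<\mu_{l_0}\le qK^{1/4}$. At each degree-one check of $B_{\mathcal S}$, *select* one outside neighbor and its $q$ feeders. Consider the following events.

- $E_1$: every $v\in\mathcal S$ has $-2K^{1/3}\le\lambda_v\le-K^{1/3}$.
- $E_2$: every outside neighbor has $|\lambda_u|\le K^{1/5}$. Every unselected feeder has magnitude at most $K^{3/10}$ for $l\le l_0$, is $(\delta/8)$-typical for $l_0\le l\le l_1$, and equals $K$ for $l_1<l\le R$.
- $E_3$: every selected feeder has $y_l\le-(1-\delta/8)\mu_l$ for $l_0\le l<l_2$.

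They are independent by (G2), and $\Pr\{E_1\}=e^{-O(K^{2/3})}$.

For $E_2$, keep one child at each check of a depth-$l_0$ tree. By (1), the sum of the $|\lambda_v|$ over the resulting subtree bounds $|Y_l|$ for all $l\le l_0$. This sum has mean $O(K^{1/4})$. Markov's inequality, Lemma 6, and (6) give $\Pr\{E_2\}\ge1/2-O(\varepsilon)$.

For $E_3$, a message is $(\delta/8)$-typical throughout $l_0\le l<l_2$ with probability at least $1/2$. Lemma 8, applied to each of the $bq$ selected feeders, gives
$$\Pr\{E_3\}\ge2^{-bq}\exp\big(-bq(1+\delta/8)\mu_{l_2-1}\big).$$
By (5) and (7), the event $E_1\cap E_2\cap E_3\cap\mathcal G$ has at least the claimed probability. We show that the decoder is wrong at every iteration on this event.

*Iterations $l\le l_0$.* Each check of $B_{\mathcal S}$ has an unselected outside neighbor. By (1), all messages entering $\mathcal S$ are $O(K^{3/10})$. All soft outputs on $\mathcal S$, and all messages leaving it, are therefore negative.

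*Iterations $l_0<l\le l_2$.* From iteration $l_0$ on, the outside neighbors of degree-two checks send positive messages. At a degree-one check, exactly one outside neighbor sends a negative message for $l_0\le l<l_2$. By (1) and (2), the inputs satisfy
$$y_l\le-\min\{K,(1-\delta/4)\mu_l\},\qquad l_0<l\le l_2.\tag{8}$$
By induction, all internal messages and all soft outputs on $\mathcal S$ are negative in this range.

*Iterations $l_2<l\le l_1$.* The unselected neighbors ensure that the inputs have magnitude at most $(1+\delta/4)\mu_l$. Choose a constant $\sigma\ge1$ with $\|\mathbf P^\sigma\|_\infty\le\delta/16$. Apply the negated form of Lemma 3 for $\sigma+t$ steps, starting at iteration $l_2+1-\sigma$, with
$$s=(1+\delta/2)Kq^{-\sigma-t},\qquad M=1,\qquad \zeta=O(K^{1/3}).$$
By (5) and (8), we may take $w_j=0$ for $j<\sigma$ and $w_j=2q$ afterward. For $0\le i\le t$, this gives
$$\mathbf z_{\sigma+i}=\mathbf P^{\sigma+i}\mathbf 1+2q(\mathbf 1-\mathbf P^i\mathbf 1),$$
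which is at most $\delta/8$ on the internal arcs of $\mathcal S'$. Those arcs are thus negative at iterations $l_2+1,\dots,l_1+1$. They equal $-K$ at iteration $l_1+1$, because $(1+\delta/2)(1-\delta/8)>1$.

Let $c$ join $u,v\in\mathcal S'$. Since $y_{l+1}(c\to v)<0$ and the outside messages are positive, $x_l(u\to c)<0$. Hence the soft output $x_l(u\to c)+y_l(c\to u)$ is negative.

*Iterations $l>l_1$.* By $E_2$, $\mathcal G$, and Lemma 5, the feeders of degree-two checks equal $K$ forever. Let $\mathbf A'$, $\mathbf b'$, and $\boldsymbol\xi^*$ belong to $\mathcal S'$. We claim that $y_l\le K\boldsymbol\xi^*$ on its internal arcs. This holds at $l_1+1$.

If it holds at $l$, the tail $u$ of an arc $e=(c\to v)$ sends
$$x_l(u\to c)\le K(\mathbf A'\boldsymbol\xi^*+\mathbf b')_e-K^{1/3},$$
while the outside neighbors send at least $2K-K^{1/5}$. If $\xi^*_e=0$, then $y_{l+1}(e)<0$. If $\xi_e^*=-1$, then $x_l(u\to c)\le-K-K^{1/3}$, and (1) and (2) give $y_{l+1}(e)=-K$. The case $\xi_e^*=1$ is trivial, so the claim follows.

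By Lemma 2, some arc has $\xi_e^*=-1$. The soft output of its tail is at most $-K^{1/3}$ for all $l>l_1$. ∎

**Theorem 10.** Under Assumptions 1–3, let $\mathcal S$ be locking. For every $\delta>0$ and large $K$,
$$P_{\rm f}^-\ge e^{-(1+\delta)bK}-O(\varepsilon).$$

*Proof:* Apply Lemma 9 with $\mathcal S'=\mathcal S$, $t=0$, and tolerance $\min\{\delta,1\}/2$. ∎

For some sets the floor is far less sensitive to $K$.

**Theorem 11.** Under Assumptions 1–3, let $\mathcal S$ be the chain of Example 2, with $N$ even and sufficiently large. For large $K$,
$$P_{\rm f}^-\ge\exp\big(-e^{-ca^2}K\big)-O(\varepsilon).$$

*Proof:* Let $\mathcal S'$ consist of the two middle copies, which form a locking chain. Appendix A shows that $1-(\mathbf P^t\mathbf 1)_e\le16d_v^2t/N^2$ on its internal arcs. Apply Lemma 9 with $\delta=1/2$, $b=2$, and $t=\lfloor N^2/(1024\,q\,d_v^2)\rfloor$. ∎

## VI. Upper Bounds on the Error Floor

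### A. Constant Saturation Level

**Theorem 12.** Under Assumptions 1–3, for large $K$,
$$P_{\rm f}^+\le\exp\big(-e^{-Ca^2}K\big)+O(\varepsilon).$$
If $\mathcal S$ is not locking, then $P_{\rm f}^+=O(\varepsilon)$.

*Proof:* Take $\delta=1/2$ in (5). Put $l=l_1+1-\tau$ and $s=\frac54Kq^{-\tau}$, so that $\frac65s<\mu_l\le\frac65qs$. Consider the event that:

- $\mathcal G$ holds;
- $|\lambda_u|\le K^{2/3}$ on $\mathcal S$ and on its outside neighbors;
- all inputs and feeders are $(1/8)$-typical at iterations $l-1,\dots,l_1$, and equal $K$ at iterations $l_1+1,\dots,R$.

By Lemma 6, (6), and (7), it fails with probability at most $\exp(-cq^{-\tau}K)+O(\varepsilon)$. This has the required form.

On this event, inputs and feeders satisfy $y_{l+j}\ge sq^j$ for $0\le j<\tau$. By (1), an internal message is no larger in magnitude than the message of an outside neighbor. Therefore, whatever happened earlier,
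$$|y_l(e)|\le\tfrac98\mu_l+K^{2/3}\le2qs.\tag{9}$$
Lemma 3 with $M=3q$ and $w_j=0$ gives $\mathbf z_\tau\le\frac1{10}\mathbf 1$, by Lemma 1. At iteration $l_1+1$, every internal message is thus at least $\min\{K,\frac98K-o(K)\}=K$. By Lemma 4 it stays at $K$ through iteration $L$, and Lemma 5 proves the first bound.

Now suppose that $\mathcal S$ is not locking, and assume only $\mathcal G$. Inputs and feeders equal $K$ from iteration $L$ on. Put $\zeta=\eta K+\ln k\le Kq^{-\tau}/8$, and let $K\boldsymbol\xi_j$ be the vector of internal messages at iteration $L+j$. By (2),
$$\boldsymbol\xi_{j+1}\ge F(\boldsymbol\xi_j)-(\zeta/K)\mathbf 1.$$
The map $F$ is monotone and $q$-Lipschitz in the maximum norm. Hence
$$\boldsymbol\xi_\tau\ge F^\tau(-\mathbf 1)-q^\tau(\zeta/K)\mathbf 1\ge\tfrac78\mathbf 1.$$
One more iteration brings all internal messages to $K$. Lemma 5 and (7) finish the proof. ∎

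### B. Raising the Saturation Level Once

With a constant limit, a locking set must be corrected while the surrounding messages are still noisy. We can instead let the surroundings settle at a lower limit, and reserve the last $\tau$ iterations of growth for correcting the set.

**Definition 2.** The *two-level decoder* uses the limit $K_0=\frac32Kq^{-\tau}$ through iteration $L$, and the limit $K$ afterward.

It does not use the location or the shape of the set.

**Theorem 13.** Under Assumptions 1–3, for large $K$, the two-level decoder has $P_{\rm f}^+=O(\varepsilon)$, whether or not $\mathcal S$ is locking.

*Proof:* Since $\eta K=K_0/15$, Lemma 7 applies with $K_0$ in place of $K$ and the same $\omega$. Except with probability $O(\varepsilon)$, all $|\lambda_v|\le\eta K$, and all arcs of height above $L$ equal $K_0$ at iteration $L$.

Put $s=\frac54Kq^{-\tau}$ and $\zeta=\eta K+\ln k\le Kq^{-\tau}/8$. By (2) and induction, arcs of height above $L+j$ satisfy
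$$y_{L+j}\ge q^jK_0-\zeta\,\frac{q^j-1}{q-1}\ge sq^j,\qquad 0\le j<\tau .$$
They equal $K$ for $j=\tau,\tau+1,\tau+2$. This applies to all clean arcs, since $L+\tau+2\le R$.

The internal messages at iteration $L$ are at least $-K_0$. Lemma 3 with $M=3q$ and $w_j=0$ shows that at iteration $L+\tau$ they are at least $\min\{K,\frac98K-\frac18K\}=K$. Now apply Lemma 5. ∎

### C. The Resulting Exponents

**Corollary 14.** Let Assumptions 1–3 hold, and let $P_{\rm f}$ be the FER under any stopping rule that performs at least $R$ iterations.

(i) Suppose there is no channel limiter, $K\to\infty$, and $\ln n=o(K^2)$. With a constant limit, a locking set has
$$e^{-Ca^2}\le\liminf\frac{-\ln P_{\rm f}}K\le\limsup\frac{-\ln P_{\rm f}}K\le b .$$
For the chains of Theorem 11, the upper limit is at most $e^{-ca^2}$. A non-locking set has $P_{\rm f}=e^{-\Theta(K^2)}$. The two-level decoder has $P_{\rm f}=e^{-\Theta(K^2)}$ for every set. Every schedule of limits bounded by $K$ has $P_{\rm f}\ge e^{-O(K^2)}$.

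(ii) Suppose the limiter is present, $K$ is large and fixed, $R\to\infty$, and $n=e^{O(R)}$. With a constant limit, a locking set has $\liminf P_{\rm f}\ge e^{-2bK}$. The two-level decoder has $P_{\rm f}\le\exp(-n^{\Omega(1)})$ for every set.

*Proof:* In (i), $2^{R/8}\ge K^{5/2}$, so $\varepsilon=e^{-\Omega(K^2)}$. A node with $\lambda_v<-d_vK$ is wrong at every iteration under any limits bounded by $K$, and this event has probability $e^{-O(K^2)}$. In (ii), $\varepsilon=n\exp(-2^{R/8})=\exp(-n^{\Omega(1)})$. The claims follow from Theorems 10–13. ∎

## VII. Comparison with the Linear Model

The model of [6, Sec. IV] predicts the failure probability $Q(\mathbb E\beta/\sqrt{\operatorname{Var}\beta})$, where $Q$ is the Gaussian tail function and $\beta$ is a scalar error indicator. Let $g_j$ be the check node gains, and put $\theta_i=(r^i\prod_{j\le i}g_j)^{-1}$. When the model is driven by DE,
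$$\mathbb E\beta=mW_1\Big(1+\sum_i\theta_i\Big)+W_2\sum_i\theta_i\,\mathbb EY_i,\qquad \operatorname{Var}\beta\ge2mW_3\Big(1+\sum_i\theta_i\Big)^2 .$$
The sums run over the iterations, and the positive constants $W_1,W_2,W_3$ depend only on the set.

Let $X$ be a variable-to-check message at iteration $j-1$. The three choices of $g_j$ in [6] are $1$, the mean gain $(\mathbb E\tanh(X/2))^{d_c-2}$, and the mean gain multiplied by the probability of no polarity inversion. We evaluate all of these by exact DE of the saturating decoder.

**Theorem 15.** Under Assumptions 1 and 2, let $r>1$ and $\alpha=\ln r/\ln q$. For any of the three gains and any number of iterations, the prediction is at least $\exp(-O(K^{2-2\alpha}))$. In the setting of Corollary 14(i) with a constant limit, the logarithm of the prediction is therefore $o(|\ln P_{\rm f}|)$.

*Proof:* For fixed $j$, the gain $g_j$ converges as $K\to\infty$ to its value without saturation, which is positive by the symmetry of LLR densities. Lemmas 6 and 7 give $1-g_j\le C\exp(-c\min\{q^j,K\})$. Hence $\theta_i=O(r^{-i})$ for $i\le l_1$, and $\theta_{i+1}\le2\theta_i/(1+r)$ for $i\ge l_1$.

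By (1), $\mathbb E|Y_i|\le\min\{K,Cq^i\}$. It follows that
$$\sum_i\theta_i\,\mathbb E|Y_i|=O\big((q/r)^{l_1}\big)=O(K^{1-\alpha}).$$
The argument of $Q$ is thus $O(K^{1-\alpha})$, which proves the first claim.

For a non-locking set, $2-2\alpha<2$. For a locking set, Lemma 2 gives $r\ge d_v/2>\sqrt q$, so $2-2\alpha<1$. Compare with Corollary 14(i). ∎

The discrepancy comes from the cap in (9). A linear system lets an early error be arbitrarily large relative to its surroundings, whereas a check node does not.

**Example 4.** The $(8,8)$ set with $d_v=6$ has $r=4$. In the setting of Corollary 14(i), its true exponent is $\Theta(K)$, while the predicted exponent is $O(K^{0.28})$.

**Example 5.** The spectral radius can also rank sets in the wrong order. For a graph of minimum degree at least two, $r$ is at least the average degree minus one [16]. A ladder thus has $r\ge2-2/N$. For large $N$, this exceeds the spectral radius of the $(8,2)$ chain with $d_v=3$. Yet the ladder has floor $e^{-\Theta(K^2)}$, and the chain has floor $e^{-\Theta(K)}$.

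## VIII. Conclusion

For an isolated elementary trapping set, we have found the order of the improvement that a larger saturation level provides. It is decided by whether the set is locking. With a constant limit, reaching a sufficiently small FER $P_{\rm f}$ on the worst set of at most $a$ nodes requires
$$\log_2K=\log_2\ln(1/P_{\rm f})+\Theta(a^2).$$
The same message range gives an exponent of order $K^2$ if part of it is withheld until the rest of the graph has settled.

We have not determined the exact coefficient of $K$ for a given locking set, or whether $K^{-1}\ln P_{\rm f}$ converges. Also open are upper bounds with early termination, and extensions to non-elementary sets and to surroundings with short cycles.

## Appendix A: Non-Backtracking Walks

In the multigraph of $\mathcal S$, represent each degree-one check by a pendant edge leading to an *exit* vertex. Every vertex of $\mathcal S$ then has degree $d_v$.

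Given an internal arc $e=(c\to v)$ with tail $u$, start a walk at $V_0=u$, regarded as having arrived along $c$ from $V_{-1}=v$. At each step the walk chooses uniformly among the $q$ edges other than the one just used. It stops at the time $T$ when it reaches an exit. Then $(\mathbf P^t\mathbf 1)_e=\Pr\{T>t\}$.

For a function $f$ on the vertices, let $\Delta f(u)$ be the sum of $f(w)-f(u)$ over the edges $uw$. Put $H_j=qf(V_j)-f(V_{j-1})$. This is the standard substitution relating adjacency and non-backtracking operators. Direct calculation gives, for $j<T$,
$$\mathbb E[H_{j+1}-H_j\mid\text{the walk so far}]=\Delta f(V_j).\tag{10}$$

*Proof of Lemma 1:* Let $f$ vanish at the exits and satisfy $\Delta f=-1$ on $\mathcal S$. This function exists and is nonnegative, since the graph is connected and has an exit.

Consider an edge $uw$ with $f(u)>f(w)$, and let $U=\{v:f(v)\ge f(u)\}$. Summing $-\Delta f$ over $U$ shows that the drops of $f$ along edges leaving $U$, all of which are positive, total $|U|\le a$. Thus $f$ changes by at most $a$ along any edge. Every vertex is within $a$ edges of an exit, so $0\le f\le a^2$.

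It follows that $-a^2\le H_j\le qa^2$, and (10) gives $\mathbb ET\le d_va^2$. Markov's inequality completes the proof. ∎

*The bound used in Theorem 11:* On the chain, let $f$ increase by $1/q$ from $s_i$ to each of the $q$ inner vertices of the $i$th copy, and by $1/q$ from these to $t_i$. Let it increase by $1$ along each joining or pendant edge, in the same direction. Then $\Delta f=0$ on $\mathcal S$. By (10), $H$ stopped at $T$ is a martingale, with increments at most $d_v$ in magnitude.

A walk from the two middle copies must change $f$ by at least $N/2$ in order to exit. Since $|H_j-(q-1)f(V_j)|\le1$, it must change $H$ by at least $N/2-2\ge N/4$ when $N\ge8$. Kolmogorov's maximal inequality gives $\Pr\{T\le t\}\le16d_v^2t/N^2$. ∎

## Appendix B: Codes with an Isolated Trapping Set

Gallager [1, App. C] constructs $(d_v,d_c)$-regular Tanner graphs of girth greater than $g$ and length $e^{O(g)}$. Let $h$ be the number of checks in $B_{\mathcal S}$, and take $g$ to be a sufficiently large multiple of $(a+h)R$. Along a shortest cycle, choose $a$ variable nodes and $h$ checks at pairwise distances greater than $8R+2$. Delete them.

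This leaves $ad_v$ checks and $hd_c$ variable nodes that each lack one edge. Their pairwise distances in the remaining graph exceed $8R$. Match the deficient checks to $ad_v$ of the deficient variable nodes. Insert $B_{\mathcal S}$, whose checks lack $hd_c-ad_v$ edges in total, and join these checks to the remaining deficient variable nodes.

The resulting graph is regular and has the original length. After $B_{\mathcal S}$ is contracted, the new edges form a forest. A cycle therefore either lies in the original graph, or contains an old path between two distinct deficient nodes. In both cases its length exceeds $8R$, as Assumption 3 requires.
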